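# A Short Consistency Proof for Causal Discovery with Generalized Score Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang, Zhang, Lin, Schölkopf and Glymour state that greedy equivalence search (GES), run with either of two kernel scores, asymptotically finds the true Markov equivalence class, although neither score is score equivalent. The claim has a graphical part and a statistical part. We prove the graphical part for every locally consistent score. Our argument includes a half-page proof of Meek's conjecture, on which the correctness of GES rests. The statistical part fails as stated, and we give a counterexample to the final conclusion for each score. We therefore prove a corrected version, in which the scores receive a variance floor and a vanishing edge penalty. One estimate for ridge regression handles both scores.

## 1 INTRODUCTION

A score-based method for causal discovery needs a score that reflects the independence relations in the data, and a search that does not stop at a wrong graph. Huang et al. [8] built two scores from regression in a reproducing kernel Hilbert space (RKHS): a cross-validated (CV) likelihood and a marginal likelihood. Their main result [8, Propositions 1 and 2] is that GES with either score recovers the true equivalence class in the large-sample limit.

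Their argument draws on optimality theory for cross-validation, minimax rates for kernel regression, a Laplace approximation, and Chickering's analysis of GES [3]. For the backward phase it treats a class with one edge too many. The general case requires Meek's conjecture [10], which Chickering proved through a long analysis of active paths. Peña gave a second proof, through an algorithm for minimal independence maps [13], and extended it to chain graphs by a case analysis of active routes [14]. More recently, Shen et al. [17] observed that GES needs only correct local decisions, which they obtain by thresholding a dependence measure. Aragam [1] obtained consistency from nonparametric Bayesian tests, and Ejaz and Bareinboim [4] allowed non-greedy moves. All correctness proofs for GES known to us pass through Meek's conjecture.

This paper makes three contributions.

- We give a short proof that GES is correct for any locally consistent score, proving Meek's conjecture on the way. The choice of the edge to reverse is Chickering's. The simplification is in the verification, which becomes one observation about moral graphs.
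- We show that the two scores of [8] can lead GES to a wrong class with non-vanishing probability. The printed propositions therefore cannot be proved verbatim.
- We prove their conclusion for the corrected scores, for nonlinear mechanisms and for continuous, discrete or multidimensional variables. No lemma of [8] and no theorem on model selection is used.

The consistency proof consists of Sections 3–5 and Appendices A1–A5. It does not depend on the counterexamples.

## 2 BACKGROUND AND MOTIVATION

When a candidate parent is irrelevant, the two regressions being compared have the same limit, and lower-order terms decide between them. The following cases show that these terms need not favor the smaller graph. Both use the characteristic kernel $k(a,a')=\mathbf 1\{a=a'\}$ on every set of variables.

In *Case* 1, $X$ and $Y$ are independent and uniform on $\{-1,1\}$. Take $n=Q^2$ observations, $Q$-fold cross-validation, and any ridge parameter $\lambda\to0$. The test size $n_0=Q$ satisfies $n_0\to\infty$ and $n_0/n\to0$, as [8] requires. Yet GES with the CV likelihood returns an edge with probability at least $P(\chi^2_1>2)-o(1)\approx0.157$. This is the tendency of cross-validation to overfit described by Stone [18] and Shao [16].

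In *Case* 2, $P(Z=0)=1-p$ and $P(Z=z)=p/(z(z+1))$ for $z=1,2,\dots$. If $Z=0$, then $X=Y=0$. Otherwise $X$ and $Y$ are independent fair bits. This distribution is faithful to $X\leftarrow Z\to Y$. For small fixed $p$, GES with the marginal likelihood misses that class with probability bounded away from zero. The cause is heteroscedastic noise, as in the work of Grünwald and van Ommen [7].

Appendix A6 proves both claims. It also checks the regularity conditions of [8], and states how we read them where they are ambiguous.

## 3 CHARACTERIZATION OF CONDITIONAL INDEPENDENCE

We observe $n$ i.i.d. copies of finitely many variables with values in standard Borel spaces. Every nonempty set of variables carries a fixed measurable kernel, bounded by 1, with a separable RKHS. The kernels are *characteristic*: distinct distributions have distinct mean feature vectors. Gaussian kernels qualify.

Fix a target variable $X$ and a set $Z$ of other variables, with feature maps $\phi$ and $\psi$. Put $\psi=0$ if $Z$ is empty. Let $C$ be the covariance operator of $\phi(X)$, and define

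$$F(Z)=E[\phi(X)\mid Z],\qquad U=\phi(X)-F(Z),\qquad R_Z=C^{1/2}E[U\otimes U]\,C^{1/2}.$$

Then $\|U\|\le2$ and $E[\|U\|^2\mid Z]\le1$. The following is a variant of a characterization by Fukumizu, Bach and Jordan [5].

**Lemma 1.** *If $X\perp\!\!\!\perp Y\mid Z$, the sets $Z$ and $Z\cup Y$ give the same residual $U$ almost surely. Otherwise $R_Z\succeq R_{Z\cup Y}$ and $R_Z\ne R_{Z\cup Y}$.*

*Proof.* Let $V=E[\phi(X)\mid Y,Z]-E[\phi(X)\mid Z]$. As the kernel is characteristic, $V=0$ almost surely exactly when $X\perp\!\!\!\perp Y\mid Z$. Orthogonality of conditional expectations gives $R_Z-R_{Z\cup Y}=E[C^{1/2}V\otimes C^{1/2}V]$. If $g\in\ker C$, then $g(X)$ is almost surely constant, so $\langle g,V\rangle=0$. Hence $V\perp\ker C$ almost surely, and $C^{1/2}V$ vanishes only where $V$ does. □

**Regression in RKHS.** Two quantities control the estimation error. Let $\mu_k$ be the eigenvalues of the covariance operator of $\psi(Z)$, and put

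$$\alpha(\lambda)=\lambda+\max_{X,Z}\inf_{a,W}\Big\{E\|F(Z)-a-W\psi(Z)\|^2+\lambda\|W\|^2\Big\},\qquad \beta_n=\max_Z\frac1n\sum_k\log(1+n\mu_k).$$

Here $a$ ranges over vectors and $W$ over bounded operators, with the operator norm.

For every distribution, $\beta_n\to0$ as $n\to\infty$ and $\alpha(\lambda)\to0$ as $\lambda\to0$. The first limit follows by dominated convergence, since $\sum_k\mu_k\le1$. For the second we argue as in [6]. If $f\in L^2(P_Z)$ is orthogonal to the RKHS and to the constants, then $f^+dP_Z$ and $f^-dP_Z$ have the same mass and the same mean feature vector, so $f=0$. Thus any finite number of coordinates of $F$ can be approximated by those of some $a+W\psi$, which suffices.

Two optional conditions give rates.

- **(R)** For each $g$ in the RKHS of $X$, the function $E[g(X)\mid Z]$ lies in the RKHS of $Z$, up to a constant.
- **(E)** $\mu_k=O(k^{-b})$ for some $b>1$.

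Condition (R) is assumed in [8, Lemma 1]. Under it, send $g$ to the representative of $E[g(X)\mid Z]$ orthogonal to the almost surely constant functions. This linear map has a closed graph, so its adjoint $W$ is bounded and $F=a+W\psi$ almost surely. Hence $\alpha(\lambda)=O(\lambda)$, and only the kernels of single variables then need to be characteristic. Condition (E) corresponds to the effective-dimension parameter of [8, Lemma 2]. Comparison with an integral shows that it gives $\beta_n=O(n^{1/b-1})$.

## 4 GENERALIZED SCORE FUNCTIONS WITH A PENALTY

### 4.1 Ridge Regression in RKHS

Consider a sample of size $N$. Let $\hat C$ be the empirical covariance of $\phi(X)$, and let $\tilde K_X,\tilde K_Z$ be the centered kernel matrices. Ridge regression of $\phi(X)$ on $\psi(Z)$ with an intercept has hat matrix

$$T=\mathbf 1\mathbf 1^{\mathrm T}/N+\tilde K_Z(\tilde K_Z+N\lambda I)^{-1},\qquad 0\preceq T\preceq I.$$

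Write $e_j=\phi(x_j)-\hat F(z_j)$ for its residual at a point inside or outside the sample. The response in [8] is the empirical feature map. By linearity, its residual is $r_j=\Phi e_j\in\mathbb R^N$, where $\Phi g=(\langle\phi(x_i)-\bar\phi,g\rangle)_{i\le N}$.

### 4.2 Penalized Score Functions

**Definition 1 (Local consistency [3]).** A local score $S(X,Z)$ is *locally consistent* if, with probability tending to one, $S(X,Z\cup Y)-S(X,Z)$ is negative whenever $X\perp\!\!\!\perp Y\mid Z$ and positive otherwise.

We write each likelihood as a normalized loss $L$, with a fixed variance floor $\gamma>0$, and use the score

$$S(X,Z)=-L(X,Z)-\varepsilon_n|Z|.\tag{1}$$

Here $|Z|$ is the number of parents. The penalty acts as a stopping threshold, as in [17]. It does not change the ranking of moves within a phase of GES.

Both scores are analyzed in the same way. We find a quantity $L^\circ$ that depends on $Z$ only through the true residuals $U_1,\dots,U_n$ and satisfies

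$$L=L^\circ+O_P(\delta_n),\qquad L^\circ\xrightarrow{p}f(R_Z),\tag{2}$$

where $f$ is strictly increasing in the operator order.

*If (2) holds, $\varepsilon_n\to0$ and $\delta_n/\varepsilon_n\to0$, then (1) is locally consistent.* Indeed, under conditional independence the two values of $L^\circ$ coincide by Lemma 1, so the score changes by $-\varepsilon_n+O_P(\delta_n)$. Under dependence the change tends to $f(R_Z)-f(R_{Z\cup Y})>0$.

**4.2.1 Cross-Validated Likelihood.** Take any number of splits, chosen independently of the data, with $n_1$ training points and $n_0=n-n_1$ test points. In each split, let $\hat\Sigma$ be the training average of $r_jr_j^{\mathrm T}$. Evaluate the log-likelihood $\ell$ of the test residuals under $\mathcal N(0,\hat\Sigma+n_1\gamma I)$.

The derivation in [8, Appendix A2] corresponds to $\gamma=\lambda/n_1$. It regularizes only the inverse of $\hat\Sigma$. Since $\hat\Sigma$ is always singular, we regularize its determinant as well.

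Put $w_j=\hat C^{1/2}e_j$, and let $M_1$ and $M_0$ be the training and test averages of $w_j\otimes w_j$. Appendix A1 shows that, up to a constant, $-2\ell/n_0$ equals

$$h(M_1,M_0)=\log\det(I+M_1/\gamma)+\operatorname{tr}\big[(M_1+\gamma I)^{-1}M_0\big].\tag{3}$$

Let $L_{\rm CV}$ be the average of (3) over the splits.

**Lemma 2.** *Suppose that $n_0\to\infty$, $n_1\ge n/2$, $\lambda\to0$ and $n\lambda\to\infty$. Then $L_{\rm CV}$ satisfies (2) with $\delta_n=\big(\alpha(\lambda)+1/(n\lambda)\big)^{1/2}$.*

The proof is in Appendix A2.

**4.2.2 Marginal Likelihood.** At noise variance $s=\sigma^2$, the marginal log-likelihood of [8] is $-\frac{n^2}{2}(L(s)+\log2\pi)$, where

$$L(s)=\frac1{n^2}\operatorname{tr}\big[\tilde K_X(\tilde K_Z+sI)^{-1}\tilde K_X\big]+\frac1n\log\det(\tilde K_Z+sI).\tag{4}$$

Let $L_{\rm M}=\min_{s\ge\gamma}L(s)$. Some restriction on $s$ is needed in general. With a Gaussian kernel and distinct $z_i$, the null space of $\tilde K_Z$ consists of the constants, which $\tilde K_X$ annihilates. Then $L(s)\to-\infty$ as $s\to0$.

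**Lemma 3.** *$L_{\rm M}$ satisfies (2) with $\delta_n=\alpha(1/n)^{1/2}+\beta_n$.*

The proof is in Appendix A3.

## 5 CAUSAL SEARCH PROCEDURE

The states of GES are Markov equivalence classes of directed acyclic graphs (DAGs). An *insertion* takes some DAG in the current class and adds an edge $Y\to X$ that creates no cycle. Its gain is the local change $S(X,PA_X\cup Y)-S(X,PA_X)$. A *deletion* is the opposite move and has the opposite gain. These are the moves enumerated by the Insert and Delete operators of [3].

The forward phase makes insertions of positive gain until none remains. The backward phase then does the same with deletions. GES starts from the empty graph and chooses the largest gain, but we use neither fact.

Write $G\le H$ if every d-separation of $H$ holds in $G$. An edge $u\to v$ is *covered* if $PA_v=PA_u\cup\{u\}$.

**Lemma 4 (Meek's conjecture; Chickering [3]).** *If $G\le H$, then edge additions and reversals of covered edges transform $G$ into $H$ through a chain of DAGs $G=G_0\le G_1\le\dots\le G_r=H$.*

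The proof, in Appendix A4, turns a sink $t$ of $H$ into a sink of $G$, one edge at a time. Every new edge in a relevant moral graph can be bypassed through $t$. No parent set of $H$ contains $t$, so none of them stops being a separator.

As in [8, Appendix A5], we assume that the distribution has a *perfect map* $G^*$, a DAG whose d-separations are exactly its conditional independences.

**Proposition 1.** *With any locally consistent score, score equivalent or not, GES returns the class of $G^*$ with probability tending to one.*

**Proposition 2.** *Use the score (1) with $L_{\rm CV}$, under the conditions of Lemma 2, or with $L_{\rm M}$. If $\varepsilon_n\to0$ and $\delta_n/\varepsilon_n\to0$, then GES returns the class of $G^*$ with probability tending to one. Such a sequence $\varepsilon_n>0$ always exists. The choice $\varepsilon_n=1/\log n$ works*

1. *for $L_{\rm CV}$, under (R), with $\lambda\asymp n^{-a}$ for any $0<a<1$;*
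2. *for $L_{\rm M}$, under (R) and (E).*

The first item includes all the exponents $a=b/(bc+1)$ considered in [8]. Without a rate condition, how slowly $\varepsilon_n$ must decrease depends on the distribution. Both propositions are proved in Appendix A5.

## 6 CONCLUSION

The correctness of GES without score equivalence follows from a detour through one vertex in a moral graph. The kernel scores of [8] do not always supply the local decisions that GES needs. With a variance floor and a vanishing penalty they do, because estimated residuals can then be replaced by true ones. Our counterexamples show that the penalty cannot be omitted. We have not determined the smallest admissible penalty, or how fast the floor may tend to zero.

## APPENDIX

### A1: DERIVATION OF THE LOSSES AND A RIDGE ESTIMATE

Since $\Phi^*\Phi=N\hat C$, we have $\Phi=\sqrt N\,O\hat C^{1/2}$, with $O$ isometric on the range of $\hat C^{1/2}$. For $N=n_1$ this gives $r_j=\sqrt{n_1}\,Ow_j$ and $\hat\Sigma=n_1OM_1O^*$. Hence $-2\ell/n_0=n_1\log(2\pi n_1\gamma)+h(M_1,M_0)$, which proves (3).

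For an array $g=(g_1,\dots,g_N)$ in the RKHS of $X$, define a seminorm by

$$|g|_\lambda^2=\frac1N\sum_{i,j}(I-T)_{ij}\langle g_i,\hat Cg_j\rangle\le\frac1N\sum_i\|g_i\|^2.$$

We write $\phi,F,U$ also for the arrays of sample values, so that $\phi=F+U$. For $N=n$ we have $(\tilde K_X^2)_{ij}=n\langle\phi_i-\bar\phi,\hat C(\phi_j-\bar\phi)\rangle$. Thus (4) becomes

$$L(s)=|\phi|_{s/n}^2/s+\log s+d(s),\qquad d(s)=\tfrac1n\log\det(I+\tilde K_Z/s).\tag{5}$$

*Bias.* Let $\Psi$ have rows $\psi(z_i)-\bar\psi$, so that $\tilde K_Z=\Psi\Psi^*$. The matrix $I-T$ annihilates constants, and

$$\Psi^*(I-T)\Psi=N\lambda\,\Psi^*(\Psi\Psi^*+N\lambda I)^{-1}\Psi\preceq N\lambda I.$$

Therefore $|a+W\psi|_\lambda^2\le\lambda\operatorname{tr}(\hat C^{1/2}WW^*\hat C^{1/2})\le\lambda\|W\|^2$. For all $a$ and $W$, it follows that

$$|F|_\lambda^2\le\frac2N\sum_i\|F(z_i)-a-W\psi(z_i)\|^2+2\lambda\|W\|^2.\tag{6}$$

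*Noise.* Put $\nu=N^{-1}\sum_{i,j}T_{ij}\langle U_i,U_j\rangle$. Given $z_1,\dots,z_N$, the $U_i$ are independent and centered, so

$$E\nu\le E\operatorname{tr}T/N.\tag{7}$$

### A2: PROOF OF LEMMA 2

Fix a split and put $u_j=\hat C^{1/2}U_j$. We first show that every point $j$ satisfies

$$E\|w_j-u_j\|^2=O(\delta_n^2).\tag{8}$$

On the training set, $e-U=(I-T)F-TU$. Since $(I-T)^2\preceq I-T$ and $T^2\preceq T$, the training average of $\|w_j-u_j\|^2$ is at most $2|F|_\lambda^2+2\nu$. Now (6) gives $E|F|_\lambda^2\le2\alpha(\lambda)$, and $\operatorname{tr}\tilde K_Z\le n_1$ gives $\operatorname{tr}T\le1+1/\lambda$. With (7) and exchangeability, this proves (8) for training points.

For a test point we use the classical leave-one-out argument (compare [11]). Add the point $j$ to the training set, keep $N\lambda$ fixed, and mark the new quantities by $+$. If its response were $\hat F(z_j)$, the fit would not change. Linearity therefore gives $e_j^+=(1-T_{jj}^+)e_j$, that is,

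$$e_j-U_j=\frac{e_j^+-U_j+T_{jj}^+U_j}{1-T_{jj}^+},\qquad 0\le T^+_{jj}\le\frac1{n_1}+\frac4{n_1\lambda}=O(\delta_n^2).$$

Also $n_1\hat C\preceq(n_1+1)\hat C^+$. The training case, applied to the enlarged sample, now gives (8).

Let $M_1^\circ,M_0^\circ$ be the training and test averages of $u_j\otimes u_j$, and let $L^\circ$ be the average of $h(M_1^\circ,M_0^\circ)$ over the splits. In trace norm,

$$\|w_j\otimes w_j-u_j\otimes u_j\|_1\le\|w_j-u_j\|\,(\|w_j-u_j\|+4),$$

so $E\|M_i-M_i^\circ\|_1=O(\delta_n)$ for $i=0,1$. Differentiating the log-determinant, and using the resolvent identity and $\operatorname{tr}M_0^\circ\le4$, we get

$$|h(M_1,M_0)-h(M_1^\circ,M_0^\circ)|\le(\gamma^{-1}+4\gamma^{-2})\|M_1-M_1^\circ\|_1+\gamma^{-1}\|M_0-M_0^\circ\|_1.$$

Hence $E|L_{\rm CV}-L^\circ|=O(\delta_n)$.

By the law of large numbers in the separable space of trace-class operators, $\hat C\to C$, and both $M_i^\circ$ tend to $R_Z$ in probability. The variable $h(M_1^\circ,M_0^\circ)$ is bounded and has the same law for every split. So $L^\circ$ converges in mean to

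$$f(R_Z)=h(R_Z,R_Z)=\sum_k\Big[\log(1+\rho_k/\gamma)+\frac{\rho_k}{\rho_k+\gamma}\Big],$$

where $\rho_k$ are the ordered eigenvalues of $R_Z$. Each summand is strictly increasing in $\rho_k$. Adding a nonzero positive operator lowers no eigenvalue and raises their sum, so $f$ is strictly increasing. □

### A3: PROOF OF LEMMA 3

Put $r^\circ=n^{-1}\sum_i\langle U_i,\hat CU_i\rangle$. By the law of large numbers, $r^\circ\to\operatorname{tr}R_Z$. We claim that

$$\sup_{s\ge\gamma}\big|L(s)-r^\circ/s-\log s\big|=O_P(\delta_n).\tag{9}$$

By (5), there are three errors to bound.

First, $0\le d(s)\le d(\gamma)$. Apply Hadamard's inequality to $\det(I+\Psi^*\Psi/\gamma)$ in an eigenbasis of the covariance of $\psi(Z)$, and then Jensen's inequality. This gives $E\,d(\gamma)\le n^{-1}\sum_k\log(1+n\mu_k/\gamma)=O(\beta_n)$.

Second, the seminorms of $\phi$ and $U$ are at most 1 and 2, so their squares differ by at most $3|F|_{s/n}$. Choose $a$ and $W$ within $1/n$ of the infimum in $\alpha(1/n)$. Then (6) gives $\sup_{s\ge\gamma}|F|_{s/n}/s=O_P(\alpha(1/n)^{1/2})$.

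Third, $T$ decreases with $s$ and $\hat C\preceq I$. Hence $0\le r^\circ-|U|_{s/n}^2\le\nu$, with $\nu$ evaluated at $s=\gamma$. Since $x/(1+x)\le\log(1+x)$, (7) gives $E\nu\le1/n+E\,d(\gamma)$.

This proves (9). Take $L^\circ=\min_{s\ge\gamma}(r^\circ/s+\log s)$. It is a continuous, strictly increasing function of $r^\circ$, so (2) follows. □

### A4: PROOF OF LEMMA 4

A vertex counts as its own ancestor and descendant. The *moral graph* of a DAG joins two vertices if one is a parent of the other or if they share a child. We use three textbook facts.

- **(F1)** A set $S$ d-separates $A$ from $A'$ exactly when it separates them in the moral graph of the subgraph induced on the ancestors of $A\cup A'\cup S$ [9].
- **(F2)** Fix a topological order of $H$. Then $G\le H$ exactly when, for every $v$, the set $PA_v^H$ d-separates $v$ in $G$ from its other predecessors in that order [12].
- **(F3)** Reversing a covered edge gives an equivalent DAG [2].

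Adding an edge creates no d-separation. By (F3), any sequence of the two operations is therefore a chain for $\le$, and we only have to reach $H$.

We use induction on the number of vertices, the case of one vertex being trivial. Fix a topological order $<$ of $H$, with last vertex $t$.

**Removing a child of $t$.** Suppose that $t$ has a child in $G$. Let $y$ be the $<$-first descendant of $t$ in $G$; then $y\neq t$. Among the children of $t$ that are ancestors of $y$ in $G$, let $z$ be the first in a topological order of $G$. Put

$$B=(PA_t^G\cup PA_z^G)\setminus\{t\}.$$

No vertex of $B$ descends from $t$, since that would give a cycle or an earlier choice of $z$. So we can add all missing edges from $B$ to $t$ and to $z$ without creating a cycle. The edge $t\to z$ is now covered, and we reverse it. (This is Shachter's arc reversal [15], applied to the edge chosen in [3].) In the resulting DAG $G'$, the vertex $t$ has one child fewer.

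**The relation $G'\le H$ holds.** We check (F2) at a vertex $v$ by means of (F1). Let $A$ be the set of ancestors in $G$ of $\{u:u\le v\}$. Only the parent sets of $t$ and $z$ have changed.

If $v<y$, then $A$ contains neither $t$ nor $z$. The relevant moral graph is the same for $G$ and $G'$.

If $v\ge y$, then $A$ contains $B\cup\{t,z\}$, so $A$ is also closed under taking parents in $G'$. It suffices to check separation in the moral graph of $G'[A]$, which contains the relevant one. Any edge of it that is absent from the moral graph of $G[A]$ has both ends in $B\cup\{t,z\}$. In the moral graph of $G[A]$, the vertex $t$ is adjacent to every other vertex of that set. Each new edge can thus be replaced by two old edges through $t$. Since $t$ is last, $t\notin PA_v^H$. A path avoiding $PA_v^H$ in the new moral graph therefore gives a walk with the same ends avoiding $PA_v^H$ in the old one. So the separation persists.

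**Induction.** Repeat this step until $t$ is a sink of the current graph, which we again call $G$. Then $PA_t^G\subseteq PA_t^H$ by (F2). Deleting a sink does not affect d-separation among the other vertices, so $G-t\le H-t$. By induction, transform $G-t$ into $H-t$. The same operations are valid with the sink $t$ attached. Finally, add the missing edges into $t$. □

### A5: PROOF OF PROPOSITION 1 AND PROPOSITION 2

Work on the event that all the finitely many comparisons in Definition 1 have the correct sign. Each phase terminates, since the number of edges changes monotonically.

Let $H$ belong to the class at the end of the forward phase, and fix a topological order of $H$. If $u$ precedes $v$ and is not its parent, then $u\to v$ can be inserted. Its gain is not positive, so $u\perp\!\!\!\perp v\mid PA_v^H$. Thus $PA_v^H$ d-separates $v$ in $G^*$ from each such $u$, and hence from all of them together. By (F2), $G^*\le H$.

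The backward phase preserves this relation. Suppose that it deletes $u\to v$ from a DAG $H\ge G^*$, and put $P=PA_v^H\setminus\{u\}$. The gain is positive, so $v\perp\!\!\!\perp u\mid P$. In a topological order of $H$, the variable $v$ is also independent of its remaining predecessors given $P\cup\{u\}$. By contraction, it is independent of all its predecessors outside $P$, given $P$. So (F2) still holds after the deletion.

Suppose that the search ends at the class of some $H\ge G^*$ that is not equivalent to $G^*$. By (F3), the chain from $G^*$ to $H$ in Lemma 4 contains an addition. Let the last one add $u\to v$ to a DAG $G'\ge G^*$. Only covered reversals follow, so the result is equivalent to $H$. In $G'$, the vertex $u$ is neither a parent nor a descendant of $v$, so $u\perp\!\!\!\perp v\mid PA_v^{G'}$. Deleting this edge is therefore an available move with positive gain, a contradiction. This proves Proposition 1.

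Lemmas 2 and 3, with the argument following (2), make both scores locally consistent. Proposition 2 then follows from Proposition 1. By Section 3, $\delta_n\to0$ always, so $\varepsilon_n=\sqrt{\delta_n}$ is admissible. In the two listed cases $\delta_n$ decays like a power of $n$, so $1/\log n$ is admissible. □

### A6: PROOFS FOR CASE 1 AND CASE 2

Throughout this appendix, $\varepsilon_n=0$.

**Case 1.** We allow any bounded sequence $\gamma=\gamma_n>0$, including the choice $\lambda/n_1$ of [8]. The centered feature of $x$ is $(x-\bar x)/\sqrt2$. Regression on $Y$ is thus scalar regression with slope $\theta=\hat c/(\hat v_y+2\lambda)$, where $\hat c,\hat v_x,\hat v_y$ are the training covariance and variances.

In one fold, let $\rho$ and $A$ be the training and test mean squared errors for $x$ with no parent. Let $\rho'\le\rho$ and $A'$ be those with parent $Y$. With $\eta=4\gamma/\hat v_x$, adding the parent lowers (3) by

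$$\Delta=\log\frac{\rho+\eta}{\rho'+\eta}+\frac A{\rho+\eta}-\frac{A'}{\rho'+\eta}\ \ge\ \frac{A-A'}{\rho'+\eta}+\frac{(\rho-\rho')(\rho'-A)}{(\rho+\eta)(\rho'+\eta)},$$

where we used $\log x\ge1-1/x$.

Let $\tilde O$ hide powers of $\log n$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the means of $x$, $y$ and $xy$ are $\tilde O(n^{-1/2})$ on all training sets and $\tilde O(n^{-1/4})$ on all test sets. Let $a_q$ and $b_q$ be the training and test means of $xy$ in fold $q$, and put $\kappa=1/(1+2\lambda)$. Then

$$\rho,\rho'=1+\tilde O(n^{-1}),\qquad A=1+\tilde O(n^{-3/4}),\qquad\theta=\kappa a_q+\tilde O(n^{-1}).$$

Expanding the squares in $A-A'$ gives

$$(1+4\gamma)\Delta\ge2\kappa a_qb_q-\kappa^2a_q^2-\tilde O(n^{-5/4}).$$

Let $\tau$ and $V$ be the mean and empirical variance of $b_1,\dots,b_Q$. Then $a_q=\tau-(b_q-\tau)/(Q-1)$. The fold averages of $a_qb_q$ and $a_q^2$ are therefore $\tau^2-V/(Q-1)$ and $\tau^2+V/(Q-1)^2$. The variables $Qb_q^2$ are independent, with mean 1 and bounded variance, and $Q\tau^2\to0$ in probability. So $QV\to1$ in probability, and

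$$n(1+4\gamma)\big(L_{\rm CV}(X,\emptyset)-L_{\rm CV}(X,Y)\big)\ge n\tau^2-2-o_P(1).$$

The same bound holds with $X$ and $Y$ exchanged, and $n\tau^2\to\chi_1^2$ in law. When both gains are positive, GES inserts the edge and keeps it. This proves the claim.

It remains to check conditions C1 and C2 of [8]. Condition C1 asks for fitted likelihoods bounded above and away from zero. We read it per observation, for large $n$, and after removing the dimension-dependent normalizing factor shared by all parent sets. For $\gamma=\lambda/n_1$, what remains is a normal density evaluated at $\pm1$. Its mean and variance tend almost surely to 0 and 1, uniformly over folds, so C1 holds. Every expected log-likelihood, whether fitted on a training set or on the full sample, tends to $-\frac12\log(2\pi e)$. This is neither zero nor the true value $-\log2$, so the ratio of excess log-likelihoods in C2 tends to 1. □

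**Case 2.** We minimize (4) over all $s>0$, as in [8]. Call a *cell* a maximal group of observations with equal parent values. Let $m_z$ be the number of occurrences of $z$, and put $\Lambda=\sum_z\log(1+m_z)$ and $k=\lfloor\sqrt{np}\rfloor$. By Jensen's inequality, for large $n$,

$$E\Lambda\le\log(1+n)+\int_0^\infty\log(1+np/x^2)\,dx=\log(1+n)+\pi\sqrt{np}\le4k.$$

In particular, every parent set has $o_P(n)$ cells.

*The fitted variances.* Fix any target and parent set, and let $r$ be the trace of the corresponding operator $R$. No variable is a function of the other two, so $r>0$. The matrix $T$ is bounded above by the projection onto the cell indicators, which fixes $F$. Put this projection in place of $T$ in (5) and (7). We obtain $L(s)\ge\hat r/s+\log s$ for all $s>0$, where $\hat r\to r$ in probability. Also $L(r)\to1+\log r$ by (9). Hence minimizers $\hat s$ exist with probability tending to one, and $\hat s\to r$. A sufficiently small floor would thus change nothing.

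*The hypothesis of [8].* We take the flat prior prescribed there. Condition (10) of [8] asks that the cubic Taylor term of the log-likelihood at $\hat\sigma$ tend to zero, but leaves $\sigma$ unquantified. We read $\sigma$ as the integration variable of the Laplace approximation, whose scale around $\hat\sigma$ is $1/n$. By (4), the third derivative is $O_P(n^2)$ here. So the condition holds throughout any window of radius $o(n^{-2/3})$. (If $\sigma$ meant the limit of $\hat\sigma$, the condition would fail already for a single biased coin.)

*The comparison.* Take $X$ as the target, with empirical variance $\hat v\le1/4$. Then

$$n|\phi|^2_{s/n}=4\hat v\min_{a,g}\Big\{\sum_i\big(x_i-a-g(\text{cell of }i)\big)^2+s\sum_{\text{cells}}g^2\Big\}.$$

Let RSS be the within-cell sum of squares. The minimum is at least RSS. Taking $a=0$ and $g$ equal to the cell means shows that it is at most RSS plus $s$ times the number of cells. Moreover, centering can only lower the determinant in $d(s)$, so $0\le n\,d(s)\le\sum_{\text{cells}}\log(1+\text{size}/s)$. Each observed $z$ gives at most two cells for $\{Y,Z\}$, and $2\log(1+m_z)>1$. Together these bounds give

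$$n\big(L_Z(s)-L_{YZ}(s)\big)\ge\frac{4\hat v}s(\mathrm{RSS}_Z-\mathrm{RSS}_{YZ})-\big(6+4\log(1+1/s)\big)\Lambda.\tag{10}$$

Let $M$ count the $z\in(k,2k]$ that occur exactly twice, with different values of both $X$ and $Y$ in the two observations. Each contributes $1/2$ to $\mathrm{RSS}_Z-\mathrm{RSS}_{YZ}$, and no $z$ contributes negatively. For large $n$, all $z\in(k,2k]$ have $nP(Z=z)\in[1/5,1]$. Hence $EM\ge2ck$ for an absolute constant $c>0$. Since $M\le k$, we get $P(M\ge ck)\ge c$. By Markov's inequality, the event $\{M\ge ck,\ \Lambda\le8k/c\}$ has probability at least $c/2$.

Evaluate (10) at a minimizer $\hat s$ for the parent set $\{Z\}$. It tends to $\operatorname{tr}R_Z=p\operatorname{Var}X\ge p^2/4$. On the event above, the right side of (10) is at least

$$k\Big[\frac{2c}p-\frac8c\big(6+4\log(1+4/p^2)\big)-o_P(1)\Big],$$

and the constant in brackets is positive for small $p$. The event is symmetric in $X$ and $Y$. So with probability at least $c/2-o(1)$, adding either of $X,Y$ as a second parent of the other, next to $Z$, has positive gain.

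These are the only insertions out of the class of $X\leftarrow Z\to Y$, and their opposites are the only deletions into it. The forward phase cannot stop at that class, and the backward phase cannot enter it. □
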